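# NONCLASSICAL ERRORS IN THE DEPENDENT VARIABLE OF QUANTILE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quantile regression when the dependent variable is observed only through one report. Given the true outcome, the report is independent of the regressors, but its distribution is otherwise unknown. We assume that there are at least two continuous regressors, that one has a positive coefficient at every quantile, and that no two quantiles have the same slope ratios. The whole coefficient function is then identified, up to the location and scale of the latent outcome, in three settings. First, if the regressor with positive effect ranges over a half-line, any report suffices, even a binary one, unless its response function has a generalized Pareto form in the upper range. Second, any open set of regressor values suffices if the coefficients are bounded and the response function is known to be bounded, analytic and nonconstant. Third, a bounded set suffices if the coefficients are piecewise smooth, the reporting kernel is complete, and an overlap condition holds. In the first and third settings, a sieve least-squares estimator is consistent over suitable compact parameter spaces.

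Keywords: Nonclassical Measurement Error, Quantile Regression, Identification

## 1. Introduction

Reported outcomes are seldom the truth plus independent noise. Earnings reports revert toward the mean, and they are rounded, bracketed and top-coded (Bound and Krueger, 1991; Bound et al., 2001). Reports of health or life satisfaction are not even on the scale of the variable they describe. Quantile regression is especially exposed to such errors. Its purpose is to show how an effect changes across the distribution, and a reporting rule that compresses high values creates such a change by itself.

Hausman, Luo and Palmer (2016), published as Hausman et al. (2021), discovered that linearity at all quantiles can undo an additive, independent error without a second measurement. Their proof factors a characteristic function, so it depends on both additivity and independence. Extensions to two mismeasured variables (Callaway et al., 2026) and to endogenous regressors (Su, 2026) keep an additive, independent error.

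This paper shows that linearity can undo far more general errors. We let the report be drawn from an unknown distribution that depends on the true outcome. It may be biased, heteroskedastic, discrete or nonmonotone. We use no instrument, validation sample or repeated measurement. With one regressor, such a model says nothing about heterogeneity. With two continuous regressors, one of which has a positive effect, and with slope ratios that distinguish the quantiles, we obtain the following results.

- If the regressor with positive effect ranges over a half-line, a single conditional mean of the report identifies the coefficient function up to location and scale (Theorem 1). The exceptions are response functions of generalized Pareto form in the upper range. Identification can fail for each of these forms (Proposition 1).
- For bounded coefficients and bounded, analytic, nonconstant response functions, arbitrarily small variation in the regressors is enough (Corollary 1).
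- For piecewise smooth coefficients and complete reporting kernels, bounded variation in the regressors is enough under an overlap condition (Theorem 2). This requires no smoothness of the kernel. The overlap condition can hold on arbitrarily small supports when the coefficients are splines, and it cannot simply be deleted (Example 3).

The mechanism is as follows. Individuals of a given rank contribute to the conditional mean of the report a function of one linear index of the regressors. When the direction of that index changes with the rank, these contributions can be separated. Each is a copy of the same response function, shifted and stretched by the coefficients of that rank. Aligning the copies recovers the coefficients. On a bounded support the separation holds only up to unknown polynomials, and the main work is to remove them. We do so by moving down from the top quantile one layer at a time.

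Earlier results for general reporting errors concern different objects. Abrevaya and Hausman (1999) identify the coefficients of a single index up to scale. Breunig and Martin (2020) identify a regression function when the structural disturbance is additive and independent of the regressors of interest. Neither allows effects to vary with the rank. Goff (2022) allows heterogeneous effects and identifies ratios of weighted averages of them. Hu and Schennach (2008) recover latent distributions from several conditionally independent measurements. In binary choice with random coefficients, Ichimura and Thompson (1998) and Gautier and Kitamura (2013) take the link to be a known threshold. Allen and Rehbeck (2020) leave the link unspecified but make the random slopes independent of the random intercept, whereas in quantile regression both are functions of the same rank. To our knowledge, the quantile coefficient function has not previously been identified from one report with an unknown reporting kernel.

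Section 2 gives the model and treats arbitrary reports. Section 3 treats bounded regressors, Section 4 gives the estimator, and Section 5 concludes. Proofs are in the Appendix.

*Notation:* The support of $X$ is $\mathcal X\subset\mathbb R^d$. A point of $\mathbb R^d$ is written $x=(t,z)$ with $t$ scalar. A tilde marks objects belonging to a second structure. The empirical average is $\mathbb E_n$, and $C$ is a constant that may change from line to line. The zero polynomial has degree $-\infty$.

## 2. Model and Identification

The latent outcome is
$$Y^*=q_X(U),\qquad q_x(u)=a(u)+x'b(u),$$
where the rank $U$ is uniform on $(0,1)$ and independent of $X$. We write $\beta=(a,b)$. We observe $X$ and a report $Y$ with values in a measurable space $\mathcal Y$, and assume that
$$\Pr(Y\in\cdot\mid Y^*,X)=K(\cdot\mid Y^*) \tag{2.1}$$
for an unknown Markov kernel $K$. The pair $(\beta,K)$ is a *structure*.

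For bounded measurable $h:\mathcal Y\to\mathbb R^k$, the *response function* is $m_h(y)=\int h\,dK(\cdot\mid y)$. The data reveal
$$E[h(Y)\mid X=x]=T_\beta m_h(x),\qquad T_\beta m(x):=\int_0^1m(q_x(u))\,du. \tag{2.2}$$

The kernel can absorb any change in the units of $Y^*$. We therefore write $\tilde\beta\sim\beta$ if there is an increasing affine map $G$ with $\tilde q_x(u)=G(q_x(u))$ for all $x$ and $u$. Identification up to $\sim$ determines quantities such as $b_1(0.9)/b_1(0.1)$. If the means are finite and $E[Y-Y^*\mid X]=0$, the regression of $Y$ on $X$ also fixes $G$.

Two examples show what can go wrong.

**Example 1.** Suppose that $d=1$, or more generally that $b(u)=b_1(u)v$ for a fixed vector $v$. Put $\tilde Y^*=X'v$ and
$$\tilde K(\cdot\mid s)=\int_0^1K(\cdot\mid a(u)+sb_1(u))\,du.$$
This structure generates the same data and has no heterogeneity at all.

**Example 2.** Let $Y=1\{Y^*>0\}$. Multiplying $\beta(u)$ by a positive function of $u$ leaves $Y$ unchanged. This is the familiar loss of one scale factor per quantile in binary quantile regression (Manski, 1985; Kordas, 2006).

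### 2.1. Identification and Regularity Conditions

*Condition C1* (Properties of $X$). We have $d\ge2$. There is an open set $\Omega\subset\mathbb R^d$ such that every Borel subset of $\Omega$ with positive Lebesgue measure has positive probability. For some $R\in(0,\infty]$, the set $\Omega$ contains $\{(t,0):t\in\mathbb R,\ 0\le t\le R\}$.

The position of this segment is a normalization, since translating $X$ only changes the intercept. The remaining regressors need vary only slightly around it. We abbreviate $q_{(t,0)}$ to $q_t$.

*Condition C2* (Properties of $\beta$).

1. $\beta$ is continuous on $(0,1)$, and $q_x$ is nondecreasing for each $x\in\mathcal X$.
2. $b_1>0$ on $(0,1)$, and the vector of slope ratios $\theta=(b_2,\dots,b_d)/b_1$ extends continuously to $[0,1]$.

*Condition C3* (Distinct slope ratios). The map $\theta$ is one-to-one on $[0,1]$.

Condition C3 holds if any one ratio is strictly monotone. It excludes Example 1. Conditions C2 and C3 do not require $Y^*$ to be bounded or to have moments.

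For a continuous function $\varphi$ on $\mathbb R^{d-1}$, define
$$S_\varphi m(t)=\int_0^1\varphi(\theta(u))\,m(q_t(u))\,du.$$
This reweights ranks by their slope ratios. The data determine it up to a polynomial whenever $\varphi$ is a polynomial.

**Lemma 1** (Reweighting). *Assume C1, and let $\beta$ and $\tilde\beta$ satisfy C2. Suppose that $m$ and $\tilde m$ are bounded Borel functions with $T_\beta m=T_{\tilde\beta}\tilde m$ a.e. on $\Omega$. Then, for every nonzero polynomial $P$, the function $S_Pm-\tilde S_P\tilde m$ agrees a.e. on $(0,R)$ with a polynomial of degree less than $\deg P$.*

*Proof.* See Appendix A.1. □

The lemma is a dual form of the Helgason–Ludwig moment conditions of tomography (Natterer, 1986). It takes the place of the comparison of powers of a regressor in Beran and Hall (1992) and Hausman, Luo and Palmer (2016).

### 2.2. Arbitrary Reports

**Definition 1.** A bounded function $m$ with values in $\mathbb R^k$ is *Pareto* on $(y_0,\infty)$ if it equals $A+Bp(y)$ a.e. there. Here $A,B\in\mathbb R^k$, with $B=0$ allowed, and $p$ is one of
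$$e^{-\lambda y},\qquad (y-c)^{-\lambda}\ \ (c<y_0),\qquad (c-y)_+^{\lambda},\qquad 1\{y<c\},$$
with $\lambda>0$.

These are the shapes of the generalized Pareto survival functions, together with a single step. They arise from the same affine invariance as in Balkema and de Haan (1974).

**Theorem 1** (Identification from an Arbitrary Report). *Assume C1 with $R=\infty$, and let $\beta$ and $\tilde\beta$ satisfy C2 and C3. Let $m,\tilde m:\mathbb R\to\mathbb R^k$ be bounded Borel functions. Suppose that $m$ is not Pareto on $(y_0,\infty)$ for any real $y_0\le a(1-)$.*

*If $T_\beta m=T_{\tilde\beta}\tilde m$ a.e. on $\Omega$, then $\tilde\beta\sim\beta$. Moreover, the associated affine map $G$ satisfies $\tilde m\circ G=m$ a.e. on $(a(0+),\infty)$.*

*Proof.* See Appendix A.1. □

The competing response function is unrestricted. The true one must still vary above $a(1-)$, the largest latent outcome at the start of the half-line. The Pareto condition is automatically met if the constant and two coordinates of $m$ are linearly independent on the relevant half-lines. This can happen with as few as three response categories.

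For a binary report, a logistic response probability is not Pareto. Thus a noisy threshold can reveal the scale factors that the exact threshold of Example 2 conceals. As an illustration, the baseline simulation of Hausman, Luo and Palmer (2016) has lognormal regressors and slopes $e^u/2$ and $1+u$, whose ratio is strictly monotone. Its coefficient function remains identified up to $\sim$ if the outcome is replaced by one binary report with an unknown, non-Pareto response function.

Every form in Definition 1 is a true exception.

**Proposition 1.** *Let $\beta\in C^1[0,1]$ satisfy C2 and C3, with $\partial_uq_x(u)\ge\epsilon(1+|x|)$ on $\mathcal X\times[0,1]$ for some $\epsilon>0$. Let $Y$ be binary. Suppose that $\Pr(Y=1\mid Y^*=y)$ is Pareto on an open half-line containing all the values $q_x(u)$. Then some $\tilde\beta\not\sim\beta$ satisfies C2 and C3 and, with the same kernel, generates the same distribution of $(Y,X)$.*

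*Proof.* See Appendix A.1. □

Analyticity can replace the half-line, as it can replace large support in random coefficient models (see Gaillac and Gautier, 2021).

**Corollary 1** (Analytic Responses). *Assume C1 for some $R>0$. Let $\beta$ and $\tilde\beta$ be bounded and satisfy C2 and C3. Let $m$ and $\tilde m$ be bounded and real analytic on $\mathbb R$, with $m$ nonconstant. If $T_\beta m=T_{\tilde\beta}\tilde m$ a.e. on $\Omega$, the conclusions of Theorem 1 hold.*

*Proof.* See Appendix A.1. □

This covers $Y=\gamma_0+\gamma_1Y^*+\varepsilon$ with $\gamma_1\ne0$ and any independent $\varepsilon$: take $h(y)=(\cos sy,\sin sy)$ with $s$ small. It also covers $Y=\mu(Y^*)+\omega(Y^*)\varepsilon$ with $\varepsilon$ standard normal and $\mu,\omega$ unknown analytic functions. In that case take $h=\Phi$, the normal distribution function. Then $m_h=\Phi(\mu/\sqrt{1+\omega^2})$, which we require to be nonconstant.

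## 3. Bounded Regressors

We now let $R$ be finite and place no smoothness on the kernel. In return we use the whole distribution of the report.

*Condition C4* (Piecewise smoothness). The function $\beta$ is continuous on $[0,1]$, and $b_1>0$ there. There are knots $0=u_0<\dots<u_J=1$ such that, on each closed interval $[u_{j-1},u_j]$, $\beta$ is $C^2$ and $\partial_uq_t>0$ for all $t\in[0,R]$.

Call a knot a *break* if it is $0$ or $1$, or if $\partial_uq_t$ jumps there for every $t\in[0,R]$. The density of $Y^*$ is discontinuous at the corresponding quantile.

*Condition C5* (Overlap). Any two consecutive breaks $u<u'$ satisfy $q_0(u')<q_R(u)$.

In words, moving the first regressor along its segment carries the quantile at one break past the initial position of the next. For smooth $\beta$ this is a substantial requirement, since the latent supports at the two ends of the segment must be disjoint. For splines it only requires that $Rb_1$ exceed the gaps between the quantiles at adjacent breaks.

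On a segment of any length, C5 can be achieved by an arbitrarily small perturbation of a smooth $\beta$ for which $\partial_uq_x$ is bounded away from zero. It suffices to add to the intercept a zigzag with small slopes and fine teeth.

*Condition C6* (Completeness). If $\zeta$ is bounded on $I=[q_0(0),q_R(1)]$ and $\int_I\zeta(y)K(\cdot\mid y)\,dy$ is the zero measure, then $\zeta=0$ a.e.

By the Hahn–Banach theorem, C6 says that the scalar response functions are dense in $L^1(I)$. It holds in each of the following cases:

- The report is a one-to-one measurable transformation of $Y^*+\varepsilon$, with $\varepsilon$ independent and of any distribution.
- The report equals $Y^*$ with conditional probability greater than $1/2$ and is arbitrary otherwise.
- The report equals $Y^*$ with positive conditional probability and otherwise lies on a countable grid.

In the first case the Fourier transform of $\zeta$ is entire and vanishes near zero. In the second one compares total variations, and in the third one takes absolutely continuous parts.

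**Theorem 2** (Identification with Bounded Regressors). *Assume C1 with $R<\infty$. Let $(\beta,K)$ and $(\tilde\beta,\tilde K)$ satisfy C2 and C4 and generate the same distribution of $(Y,X)$. If $\beta$ satisfies C3 and C5, and $(\tilde\beta,\tilde K)$ satisfies C6, then $\tilde\beta\sim\beta$.*

*Proof.* See Appendix A.2. □

The hypotheses are divided between the two structures, so the theorem has two readings. In the model of all piecewise smooth structures with complete kernels, every $\beta$ satisfying C3 and C5 is identified. In the model of all $\beta$ satisfying C2–C5 with arbitrary kernels, $\beta$ is identified whenever the true kernel is complete.

Some condition on the range of the regressors is needed, even when the outcome is in fact measured exactly.

**Example 3.** Let $Y=Y^*=X_1+(1+X_2)U$, with $X$ uniform on $[-\eta,R+\eta]\times[-\eta,\eta]$. Condition C5 holds exactly when $R>1$. Suppose instead that $R<1/2$ and that $\eta$ is small.

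For every $x$, the latent density is flat on $H=[R+\eta,1-2\eta]$, and $q_x(1/2)$ is interior to $H$. Consider the kernel that reports a uniform draw from $H$ when $y\in H$, and reports $y$ otherwise. It generates the same data. It continues to do so after a small smooth bump near $u=1/2$ is added to the intercept, because this only moves mass within $H$.

The perturbed coefficients satisfy C2–C4, and the original kernel is complete. Hence C5 cannot be deleted from Theorem 2, nor $R=\infty$ from Theorem 1.

## 4. Sieve Estimation

Let $(Y_i,X_i)$, $i\le n$, be a random sample from $(\beta_0,K_0)$. Fix location and scale by $a(1/2)=0$ and $b_1(1/2)=1$.

*Condition C7* (Parameter space). The set $\mathcal B$ contains $\beta_0$, is compact in $C[0,1]^{d+1}$, and consists of normalized functions satisfying C2. For each $x\in\mathcal X$, the variable $q_x(U)$ has a density that depends continuously in $L^1$ on $\beta\in\mathcal B$.

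By Scheffé's lemma, the last requirement holds if the members of $\mathcal B$ share their knots, are uniformly bounded in $C^2$ between them, and have $\partial_uq_x>0$.

Let $\mathcal M$ be the set of measurable functions from $\mathbb R$ to $[0,1]$, with the weak-star topology of $L^\infty$. Take increasing sequences of closed sets $\mathcal B_n\subset\mathcal B$ and $\mathcal M_n\subset\mathcal M$ with dense unions. For example, $\mathcal M_n$ may consist of step functions on a grid. Fix measurable functions $h_j:\mathcal Y\to[0,1]$.

**Definition 2** (Sieve Estimator).
$$\hat\beta\in\arg\min_{\beta\in\mathcal B_n}\ \sum_{j\ge1}2^{-j}\min_{m\in\mathcal M_n}\mathbb E_n\big[(h_j(Y)-T_\beta m(X))^2\big].$$

With step functions, each inner problem is least squares with box constraints.

**Theorem 3** (Consistency). *Assume C1, C7, and one of the following.*

1. *$R=\infty$, all members of $\mathcal B$ satisfy C3, and for some $k$ the true response function of $(h_1,\dots,h_k)$ satisfies the non-Pareto condition of Theorem 1.*
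2. *$R<\infty$, all members of $\mathcal B$ satisfy C3–C5, the true structure satisfies C6, and the integrals of the $h_j$ determine finite signed measures on $\mathcal Y$.*

*Then $\sup_u|\hat\beta(u)-\beta_0(u)|\to0$ almost surely.*

*Proof.* See Appendix A.3. □

The sieves may grow at any speed, and the true response functions need not be continuous.

## 5. Conclusion

Under the conditions above, linearity at all quantiles separates heterogeneity in effects from an unknown reporting rule. The role of a second measurement is played by a second regressor whose relative effect changes with the rank. The same arguments can be applied conditionally on other covariates. The reporting rule may then depend freely on those covariates, with location and scale normalized within each group.

The results have limits. They require two continuous regressors, whereas the additive model needs only one, and they require one coefficient of known sign. They do not cover smooth coefficients on a short support when the response is not analytic. Example 3 shows that this case needs a further assumption. Finally, we prove consistency only. Rates of convergence and inference remain open.

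## Appendix A. Proofs of Lemmas and Theorems

Throughout, $\nu$ and $\tilde\nu$ denote the distributions of $\theta(U)$ and $\tilde\theta(U)$.

### A.1. Lemmas and Theorems in Section 2

**Proof of Lemma 1.** Take $\chi\in C_c^\infty(0,R)$. For small $z$, the set $\operatorname{supp}\chi\times\{z\}$ lies in $\Omega$. Since $q_{(t,z)}(u)=q_{t+z'\theta(u)}(u)$,
$$\int\chi(t)\,T_\beta m(t,z)\,dt=\int_0^1\!\!\int\chi(t-z'\theta(u))\,m(q_t(u))\,dt\,du.$$
The right side is smooth in $z$, because $\theta$ and $m$ are bounded. It equals its counterpart for $(\tilde\beta,\tilde m)$ for almost all small $z$, and hence for all small $z$.

Apply $\partial_z^\alpha$ at $z=0$. For the monomial $P(\vartheta)=\vartheta^\alpha$, this gives
$$\int\chi^{(|\alpha|)}(t)\,[S_Pm(t)-\tilde S_P\tilde m(t)]\,dt=0.$$
So the distributional derivative of order $|\alpha|$ of the bracket vanishes on $(0,R)$. The general case follows by linearity. □

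**Proof of Theorem 1.**

*Step 1: separating the ranks.* A bounded polynomial on a half-line is constant. By Lemma 1, $S_Pm-\tilde S_P\tilde m$ is therefore a.e. constant on $(0,\infty)$ for every polynomial $P$.

For $\chi\in C_c^\infty(0,\infty)$ with $\int\chi=0$, put
$$m_\chi(u)=\int\chi(t)\,m(q_t(u))\,dt,$$
and define $\tilde m_\chi$ likewise. These functions are bounded. The substitution $y=q_t(u)$ shows that they are continuous on $(0,1)$. Integrating the constant above against $\chi$ gives
$$\int_0^1P(\theta(u))\,m_\chi(u)\,du=\int_0^1P(\tilde\theta(u))\,\tilde m_\chi(u)\,du.$$
By the Weierstrass theorem and C3, we obtain the equality of vector measures
$$(m_\chi\circ\theta^{-1})\,\nu=(\tilde m_\chi\circ\tilde\theta^{-1})\,\tilde\nu. \tag{A.1}$$

For a given $u$, all the $m_\chi(u)$ vanish if and only if $m$ is a.e. constant on $(a(u),\infty)$. The hypothesis excludes this. Thus $(0,1)$ is covered by countably many open intervals, on each of which one coordinate of one $m_\chi$ has no zero.

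It follows from (A.1) that $\nu\ll\tilde\nu$. In particular $\theta([0,1])\subset\tilde\theta([0,1])$. The map $\sigma=\tilde\theta^{-1}\circ\theta$ is then continuous and strictly monotone on $[0,1]$, and it sends $(0,1)$ into $(0,1)$.

On each covering interval, (A.1) expresses $d\nu/d\tilde\nu$ as a ratio of continuous functions. Since $\tilde\nu$ gives positive mass to every subarc, these ratios agree where they overlap. Hence $d\nu/d\tilde\nu=w\circ\theta^{-1}$ on $\theta((0,1))$, where $w\ge0$ is continuous and not identically zero. By continuity, (A.1) now gives two conclusions for every $\chi$:

- $\tilde m_\chi(\sigma(u))=w(u)m_\chi(u)$ for all $u\in(0,1)$.
- $\tilde m_\chi(u)=0$ for all $u\in(0,1)\setminus\sigma([0,1])$.

Let $G_u$ be the increasing affine map with $G_u(q_t(u))=\tilde q_t(\sigma(u))$ for all real $t$. It depends continuously on $u$. The two conclusions say that, for some vectors $\gamma(u)$,
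$$\tilde m\circ G_u=w(u)\,m+\gamma(u)\quad\text{a.e. on }(a(u),\infty), \tag{A.2}$$
and that
$$\tilde m\text{ is a.e. constant on }(\tilde a(u),\infty)\text{ whenever }u\in(0,1)\setminus\sigma([0,1]). \tag{A.3}$$

*Step 2: $G_u$ does not depend on $u$.* Suppose that $w(u^\circ)>0$ and that $G_{u_i}\ne G_{u^\circ}$ along a sequence $u_i\to u^\circ$. Write
$$g_i(y):=G_{u^\circ}^{-1}(G_{u_i}(y))=y+\epsilon_i(\alpha_i+\rho_iy),$$
where $0<\epsilon_i\to0$ and $\alpha_i^2+\rho_i^2=1$. Pass to a subsequence along which $(\alpha_i,\rho_i)\to(\alpha,\rho)$.

By (A.2), there are scalars $\lambda_i$ and vectors $\gamma_i$ such that
$$(m\circ g_i-m)/\epsilon_i=\lambda_im+\gamma_i$$
a.e. on any given compact subinterval of $(a(u^\circ),\infty)$, once $i$ is large. The left side converges in the sense of distributions to $(\alpha+\rho y)m'$. Since $m$ is nonconstant on some such subinterval, $\lambda_i$ and $\gamma_i$ converge. Therefore
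$$(\alpha+\rho y)\,m'=\lambda m+\gamma\quad\text{on }(a(u^\circ),\infty).$$

If $\rho=0$, the bounded solutions are constants plus multiples of a decreasing exponential. If $\rho\ne0$, put $c=-\alpha/\rho$. On the two sides of $c$, the solutions are
$$m=-\gamma/\lambda+B_\pm|y-c|^{\lambda/\rho}\quad(\lambda\ne0),\qquad m=B_\pm+(\gamma/\rho)\log|y-c|\quad(\lambda=0).$$
Boundedness leaves only the following possibilities:

- For a positive exponent, $B_+=0$.
- For a negative exponent, either $c<a(u^\circ)$ or $m$ is constant.
- For $\lambda=0$, we have $\gamma=0$.

In every case $m$ is Pareto on $(a(u^\circ),\infty)$, contrary to the hypothesis.

So $G_u$ is locally constant on the nonempty open set $\{w>0\}$. By (A.2) and the nonconstancy of $m$, so is $w$. Continuity of $w$ then forces this set to be all of $(0,1)$. Thus $G_u=G$ and $w>0$ are constant.

*Step 3: $\sigma$ is the identity.* Since $\tilde\theta\circ\sigma=\theta$, we have $\tilde q_x(\sigma(u))=G(q_x(u))$ for every $x$. If $\sigma$ were decreasing, $q_x$ would be constant in $u$ for all $x$ near $0$, contradicting C3. So $\sigma$ is increasing.

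If $\sigma(0)>0$, then (A.2), (A.3) and the monotonicity of $\tilde a$ make $m$ constant on $(a(1/2),\infty)$. If $\sigma(1)<1$, then $G(a(1-))=\tilde a(\sigma(1))$ is finite. Letting $u\downarrow\sigma(1)$ in (A.3) then makes $m$ constant on $(a(1-),\infty)$. Both are excluded, so $\sigma$ is onto.

It follows that $\nu=w\tilde\nu$, and hence $w=1$. The increasing map $\sigma$ therefore preserves Lebesgue measure, so it is the identity. This proves $\tilde\beta\sim\beta$.

Finally, (A.2) shows that $\tilde m\circ G-m$ is a.e. constant on $(a(0+),\infty)$. Lemma 1 with $P=1$ shows that the constant is zero. □

**Proof of Proposition 1.** Let $\sigma$ be a smooth increasing bijection of $[0,1]$. Choose it equal to the identity near both ends, and close but not equal to the identity in $C^2$. For the first three functions $p$ in Definition 1, define respectively
$$\tilde q_x=q_x\circ\sigma-\lambda^{-1}\log\sigma',$$
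$$\tilde q_x=c+(\sigma')^{-1/\lambda}(q_x\circ\sigma-c),$$
$$\tilde q_x=c+(\sigma')^{1/\lambda}(q_x\circ\sigma-c).$$
In each case $p(\tilde q_x)=\sigma'\,p(q_x\circ\sigma)$, so the integral over $u$ is unchanged. For the step function, take $\tilde q_x=c+\sigma'\,(q_x-c)$, which leaves $p(q_x)$ unchanged.

Each $\tilde q_x$ is affine in $x$ and has the same endpoints as $q_x$. It is increasing when $\sigma$ is close enough to the identity, by the lower bound on $\partial_uq_x$. In the first three cases $\tilde\theta=\theta\circ\sigma\ne\theta$. In the last, $\tilde\theta=\theta$ and $\tilde b_1/b_1$ is nonconstant. Hence C2 and C3 hold and $\tilde\beta\not\sim\beta$. □

**Proof of Corollary 1.** Because the coefficients are bounded, $T_\beta m$ and $T_{\tilde\beta}\tilde m$ are real analytic on $\mathbb R^d$. They therefore agree everywhere. The proof of Lemma 1 does not use monotonicity, so its conclusion holds with $R=\infty$. The proof of Theorem 1 uses monotonicity only for $x$ near $0$.

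It remains to check that $m$ is not Pareto on any half-line. Otherwise, for large $y$, it would be constant or of the form $A+Be^{-\lambda y}$ or $A+B(y-c)^{-\lambda}$. Analytic continuation would make it constant or unbounded on $\mathbb R$. □

### A.2. Lemmas and Theorems in Section 3

Assume the hypotheses of Theorem 2. Let $F_t$ and $f_t$ be the distribution function and density of $q_t(U)$. Put
$$\theta_t(y)=\theta(F_t(y)),\qquad r(t)=q_t(1),\qquad I_s=[q_0(0),r(s)].$$
For $m\in L^1(I_s)$ and $t\le s$,
$$S_\varphi m(t)=\int\varphi(\theta_t(y))\,f_t(y)\,m(y)\,dy.$$

When $P$ is a polynomial, $P(\theta_t(y))f_t(y)$ is $C^1$ in $(t,y)$ between consecutive lines $y=q_t(u_j)$, up to the boundary. Leibniz's rule, extended from continuous $m$ by density, gives
$$(S_Pm)'(t)=\sum_{j=0}^JP(\theta(u_j))\,A_j(t)\,m(q_t(u_j))+\int L_P(t,y)\,m(y)\,dy. \tag{A.4}$$
Here $A_j(t)=b_1(u_j)[f_t(q_t(u_j)-)-f_t(q_t(u_j)+)]$ is continuous, and it is bounded away from zero when $u_j$ is a break. The kernel $L_P$ is bounded, is continuous off the lines, and vanishes for $y>r(t)$.

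In particular, $S_P$ is bounded from $L^1(I_s)$ to the Sobolev space $W^{1,1}[0,s]$. The same holds for $\tilde S_P$. The integral operator in (A.4) is compact from $L^1(I_s)$ to $L^1[0,s]$. Indeed, $y\mapsto L_P(\cdot,y)$ is continuous into $L^1[0,s]$, so the image of the unit ball lies in the closed absolutely convex hull of a compact set.

By C3, there are polynomials $P_j$ with $P_j(\theta(u_i))=1\{i=j\}$. Fix $s_0\in(0,R)$ such that the inequalities in C5 hold with $s_0$ in place of $R$.

For $s\in[s_0,R]$, let $E_s$ be the set of pairs $(m,\tilde m)\in L^1(I_s)\times L^1(\tilde I_s)$ with the following property. For every nonzero polynomial $P$, the function $S_Pm-\tilde S_P\tilde m$ is a polynomial of degree less than $\deg P$ on $[0,s]$. This is a closed subspace. Put $N_s=\{m:(m,0)\in E_s\}$.

**Lemma 2** (Matching). *For $s\in[s_0,R]$, the space $N_s$ is finite-dimensional, and every $\tilde m\in L^1(\tilde I_s)$ belongs to a pair in $E_s$.*

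*Proof.* By C5, the intervals $[q_0(u_j),q_s(u_j)]$, with $u_j$ a break, cover $I_s$. Applying (A.4) to the corresponding $P_j$ gives
$$\|m\|_1\le C\sum_j\|(S_{P_j}m)'\|_1+C\sum_j\Big\|\int L_{P_j}(\cdot,y)\,m(y)\,dy\Big\|_1.$$
On $E_s$ we have $S_{P_j}m=\tilde S_{P_j}\tilde m+p_j$. The map from $(m,\tilde m)$ to the polynomial $p_j$ is bounded and has finite rank. Hence, on $E_s$,
$$\|m\|_1+\|\tilde m\|_1\le C\|\tilde m\|_1+\|\mathcal K(m,\tilde m)\|$$
for a compact operator $\mathcal K$.

We use the following lemma of Peetre (1961). If a bounded operator $\pi$ between Banach spaces satisfies $\|v\|\le C\|\pi v\|+\|\mathcal Kv\|$ with $\mathcal K$ compact, then $\pi$ has finite-dimensional kernel and closed range. Apply it to the projection $\pi(m,\tilde m)=\tilde m$ on $E_s$.

By (2.2) and Lemma 1, the range contains every scalar response function $\tilde m_h$. These are dense by C6, so $\pi$ is onto. □

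This is the only use of observational equivalence and completeness. The next lemma removes the polynomials.

**Lemma 3** (Extension). *There is a nonempty open interval $\Lambda\subset(s_0,R)$ with the following property. Let $s_1<s_2$ lie in $\Lambda$. Suppose that $m_0\in L^1(I_{s_2})$ and $\tilde m\in L^1(\tilde I_{s_2})$ satisfy $S_Pm_0=\tilde S_P\tilde m$ on $[0,s_1]$ for every polynomial $P$. Then there is $e\in L^1(I_{s_2})$, vanishing on $I_{s_1}$, such that*
$$S_\varphi(m_0+e)=\tilde S_\varphi\tilde m\quad\text{on }[0,s_2]$$
*for every continuous $\varphi$.*

*Proof.* The restrictions of the spaces $N_s$ to $I_{s_0}$ form a decreasing family of subspaces of the finite-dimensional space $N_{s_0}$. They therefore coincide for all $s$ in some open interval $\Lambda$.

By Lemma 2, choose $m$ with $(m,\tilde m)\in E_{s_2}$. The restriction of $m-m_0$ to $I_{s_1}$ lies in $N_{s_1}$. By the choice of $\Lambda$, it agrees on $I_{s_0}$ with some $m_1\in N_{s_2}$. Put $e=m-m_0-m_1$. Then $e=0$ on $I_{s_0}$ and $(m_0+e,\tilde m)\in E_{s_2}$.

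For each $P$, the polynomial $S_P(m_0+e)-\tilde S_P\tilde m$ vanishes on $[0,s_0]$. It thus vanishes on all of $[0,s_2]$. The Weierstrass theorem extends this identity to continuous $\varphi$.

Comparing with the hypothesis, we get $S_Pe=0$ on $[0,s_1]$. Taking $P=P_J$ in (A.4) yields
$$|e(r(t))|\le C\int_0^t|e(r(s))|\,ds\qquad\text{for a.e. }t\le s_1.$$
Gronwall's inequality gives $e=0$ on $I_{s_1}$. □

**Proof of Theorem 2.** Both $r$ and $\tilde r$ are increasing affine functions. After changing the location and scale of $\tilde Y^*$, we may assume that $\tilde r=r$. We show that $\tilde\beta=\beta$.

*Step 1: the top ranks.* Choose $s_1<s_2$ in $\Lambda$ so close that the triangle
$$\Delta=\{(t,y):s_1<t<s_2,\ r(s_1)<y<r(t)\}$$
lies strictly above the lines of all knots other than $1$, in both structures. Define a positive $C^1$ function $\kappa$ on $[r(s_1),r(s_2)]$ by
$$\kappa(r(t))=\tilde f_t(r(t)-)/f_t(r(t)-).$$

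Let $\tilde m$ be any integrable function supported in $[r(s_1),r(s_2)]$, and put $m_0=\kappa\tilde m$. Both $S_Pm_0$ and $\tilde S_P\tilde m$ vanish on $[0,s_1]$. Lemma 3 provides $e$, vanishing below $r(s_1)$, such that for $t\in[s_1,s_2]$,
$$S_\varphi e(t)=\int_{r(s_1)}^{r(t)}D_\varphi(t,y)\,\tilde m(y)\,dy, \tag{A.5}$$
where
$$D_\varphi(t,y)=\varphi(\tilde\theta_t(y))\,\tilde f_t(y)-\kappa(y)\,\varphi(\theta_t(y))\,f_t(y).$$

Take $\varphi=1$. The function $D_1$ vanishes on the line $y=r(t)$ and has a bounded derivative in $t$. Differentiating (A.5) and using (A.4), we obtain
$$|e(r(t))|\le C\|\tilde m\|_1+C\int_{s_1}^t|e(r(s))|\,ds.$$
Gronwall's inequality gives $\|e\|_\infty\le C\|\tilde m\|_1$.

For any continuous $\varphi$, the left side of (A.5) is therefore at most $C\|\tilde m\|_1\int|\varphi|\,d\nu$ in absolute value. Since $\tilde m$ is arbitrary and $D_\varphi$ is continuous,
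$$|D_\varphi(t,y)|\le C\int|\varphi|\,d\nu\quad\text{on }\Delta.$$
For fixed $(t,y)$, the map $\varphi\mapsto D_\varphi(t,y)$ is a signed measure with at most two atoms and no other mass. By C3, $\nu$ has no atoms, so this measure is zero. Consequently
$$\tilde f_t(y)=\kappa(y)f_t(y),\qquad\tilde\theta(\tilde F_t(y))=\theta(F_t(y))\qquad\text{on }\Delta. \tag{A.6}$$

We next show that $\kappa$ is constant. Regard $F$ and $\tilde F$ as $C^2$ functions of $(t,y)$ on $\Delta$. Differentiating the second identity in (A.6) shows that their gradients are parallel wherever $\theta'(F)\ne0$. Such points are dense, by C3 and because $\partial_yF>0$. The first identity then gives $\nabla\tilde F=\kappa(y)\nabla F$ throughout $\Delta$.

Equality of mixed partial derivatives implies $\kappa'(y)\,\partial_tF=0$. Since $\partial_tF=-b_1(F)f\ne0$, the function $\kappa$ is constant.

Integrating (A.6) down from $r(t)$ gives $1-\tilde F_t=\kappa(1-F_t)$ on $\Delta$. For all small $v\ge0$, we thus have $\tilde\theta(1-\kappa v)=\theta(1-v)$, and $\tilde q_t(1-\kappa v)=q_t(1-v)$ for an interval of values of $t$. Both sides of the latter identity are affine in $t$. Hence, for all small $v\ge0$,
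$$\tilde\beta(1-\kappa v)=\beta(1-v). \tag{A.7}$$

*Step 2: moving down.* Let $v^*$ be the largest number in $(0,\min(1,1/\kappa)]$ such that (A.7) holds on $[0,v^*]$. Put
$$u^*=1-v^*,\qquad\tilde u^*=1-\kappa v^*,\qquad\ell(t)=q_t(u^*)=\tilde q_t(\tilde u^*).$$
Suppose that $u^*$ and $\tilde u^*$ are not both zero. Define $D_\varphi$ as before, now with the constant $\kappa$. By (A.7), $D_\varphi(t,y)=0$ for a.e. $y>\ell(t)$.

Choose $s_1<s_2$ in $\Lambda$ anew. Let $\tilde m$ be any integrable function supported in $[\ell(s_1),\ell(s_2)]$, and put $m_0=\kappa\tilde m$. For $t\le s_1$ this support lies above $\ell(t)$, so Lemma 3 applies. It provides $e$, vanishing below $r(s_1)$, such that
$$S_\varphi e(t)=\int_{\ell(s_1)}^{\ell(t)}D_\varphi(t,y)\,\tilde m(y)\,dy,\qquad s_1\le t\le s_2. \tag{A.8}$$

When $s_2-s_1$ is small, the left side involves only ranks near $1$. It therefore depends only on the values of $\varphi$ near $\theta(1)$. The right side depends only on the values of $\varphi$ near $\theta(u^*)=\tilde\theta(\tilde u^*)$. These two points differ by C3, so we may choose $s_1$ and $s_2$ so that the two neighborhoods have disjoint closures.

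Changing $\varphi$ to zero near $\theta(1)$ now shows that the right side of (A.8) vanishes for every $\varphi$ and every $\tilde m$. Thus, for $y$ slightly below $\ell(t)$ and $s_1<t<s_2$, we have $\tilde f_t(y)=\kappa f_t(y)$. Where these densities are positive, we also have $\tilde\theta_t(y)=\theta_t(y)$.

If exactly one of $u^*$ and $\tilde u^*$ is zero, then just below $\ell(t)$ one density vanishes and the other is positive. This is a contradiction. If neither is zero, we integrate the densities as at the end of Step 1. This extends (A.7) beyond $v^*$, again a contradiction.

Therefore $u^*=\tilde u^*=0$. This means that $v^*=\kappa=1$, and (A.7) gives $\tilde\beta=\beta$. □

### A.3. Theorem in Section 4

**Proof of Theorem 3.** The space $\mathcal B\times\mathcal M^{\mathbb N}$ is compact and metrizable. By C7, $T_\beta m(x)$ is jointly continuous in $(\beta,m)$ for each $x\in\mathcal X$, since it pairs a norm-continuous density with a bounded function. Hence
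$$\sum_j2^{-j}\big(h_j(Y)-T_\beta m_j(X)\big)^2$$
is bounded and continuous on this space.

Its sample mean converges uniformly and almost surely to its expectation, which is continuous. This is the uniform law of large numbers of Jennrich (1969), whose proof applies to any compact metric parameter space. Since the sieves have dense unions, every limit point $(\beta,m_1,m_2,\dots)$ of the sample minimizers minimizes the expectation.

Let $m_{0j}$ be the true response function of $h_j$. By (2.2), the expectation equals a constant plus
$$\sum_j2^{-j}E\big[(T_\beta m_j(X)-T_{\beta_0}m_{0j}(X))^2\big].$$
This sum is zero at the truth. At any limit point, therefore, $T_\beta m_j=T_{\beta_0}m_{0j}$ a.e. on $\Omega$ for every $j$.

In case 1, Theorem 1 gives $\beta\sim\beta_0$.

In case 2, a bounded function orthogonal to all the $m_{0j}$ on the true interval $I$ is zero, by C6 and the assumption on the $h_j$. The $m_{0j}$ thus span a dense subspace of $L^1(I)$. This is all that Lemma 2 requires, with the true structure in the role of $(\tilde\beta,\tilde K)$. The proof of Theorem 2 then gives $\beta\sim\beta_0$.

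In both cases the normalization forces $\beta=\beta_0$. Since $\mathcal B$ is compact in the uniform norm, the result follows. □
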